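# Threshold proofs for the min-ordering and max-ordering methods in multi-objective robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmidt, Schöbel and Thom (2019) introduced the min-ordering and max-ordering scalarizations for multi-objective problems with a compact uncertainty set and continuous objectives. We derive their main results from one observation: comparing a scalarized value with a number amounts to comparing outcome vectors with a point on a line. This gives short proofs that optimal solutions of the two problems are set-based and point-based min–max robust weakly efficient, respectively, and that max-ordering finds every point-based weakly efficient solution whose worst case vector lies strictly above the reference point. It also gives the geometric characterization of both problems. For linear combinatorial problems with discretely bounded uncertainty, a single count yields the formula for the min-ordering objective as an order statistic. From this formula we obtain a smaller mixed-integer linear formulation.

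*Keywords:* Multiple objective programming; Robust optimization; Scalarization; Combinatorial optimization

## 1. Introduction

Decisions often have to be judged by several criteria before their data are known. Multi-objective robust optimization treats this situation by extending Pareto efficiency to worst cases. *Point-based min–max robust efficiency* (Kuroiwa & Lee, 2012) represents a solution by the vector of its worst objective values. *Set-based min–max robust efficiency* (Ehrgott, Ide, & Schöbel, 2014) represents it by the set of all its possible outcomes.

Such solutions are usually computed by scalarization. Schmidt, Schöbel, and Thom (2019), cited as SST below, proposed to minimize the worst case of either the largest or the smallest weighted objective. Their main result, Theorems 11–13 of SST, describes the robust efficient solutions found in these two ways. It comes with a geometric characterization (their Theorem 10) and, for combinatorial problems with discretely bounded uncertainty, with an explicit formula for the min-ordering objective (their Theorem 27).

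In this paper we prove all five theorems in full from one elementary lemma. Instead of evaluating a scalarized objective, we ask whether it reaches a given threshold. The saving is largest for the two long proofs.

- For Theorem 10, SST use four chains of implications, two closedness arguments and descriptions of the interiors of two sets. We use two open orthants at one point.
- For Theorem 27, SST prove two inequalities, one by normalizing a worst case scenario and one by constructing a scenario. We count the matrix entries below the threshold.
- Theorems 11–13 already have short proofs, so the gain is smaller. Each now reduces to one application of the lemma to a suitable point.

The ingredients have a history. Scalarizing along a line goes back to Pascoletti and Serafini (1984) and Gerth and Weidner (1990), and the line we use appears in SST. Our lemma is an elementary instance of the level set description of the Gerstewitz (Tammer–Weidner) functional. Testing a target level against a budget is a standard device in max–min resource allocation; for that subject see Jacobsen (1971), Porteus and Yormark (1972) and Ibaraki and Katoh (1988). Our contribution is the short joint derivation and the formulation in Section 4.2. No proof below depends on a cited result.

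Section 2 fixes the notation and reviews related arguments. Section 3 treats general uncertain problems, and Section 4 treats combinatorial problems.

## 2. Preliminaries

Let $[k]:=\{1,\dots,k\}$, and let $\partial D$ be the boundary of a set $D\subseteq\mathbb R^k$. For $u,v\in\mathbb R^k$, the relations $u<v$ and $u\leqq v$ are meant in every component, and $u\le v$ means $u\leqq v$ and $u\ne v$. As in SST, brackets $[\,\cdot/\cdot\,]$ list alternatives that are to be read in parallel. For instance,
$$\mathbb R^k_{[>/\ge/\geqq]}:=\{u\in\mathbb R^k: 0\,[</\le/\leqq]\,u\}.$$

### 2.1. Robust efficiency

Let $\mathcal X$ be a nonempty feasible set and $\mathcal U$ a nonempty compact set of scenarios. Let $z:\mathcal X\times\mathcal U\to\mathbb R^k$ be continuous in the scenario. These assumptions hold throughout, and they ensure that all maxima over $\mathcal U$ below are attained. We write
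$$z_{\mathcal U}(x):=\{z(x,\xi):\xi\in\mathcal U\},\qquad \bar z_i(x):=\max_{\xi\in\mathcal U}z_i(x,\xi)\quad(i\in[k]).$$

**Definition 1** (Ehrgott et al., 2014; Kuroiwa & Lee, 2012). A solution $x\in\mathcal X$ is *pointMR [weakly/·/strictly] efficient* if no $x'\in\mathcal X\setminus\{x\}$ satisfies
$$\bar z(x')\,[</\le/\leqq]\,\bar z(x).$$
It is *setMR [weakly/·/strictly] efficient* if no $x'\in\mathcal X\setminus\{x\}$ satisfies
$$z_{\mathcal U}(x')\subseteq z_{\mathcal U}(x)-\mathbb R^k_{[>/\ge/\geqq]}.$$

In a deterministic problem, a solution with objective vector $v$ is *efficient* if no feasible objective vector $u$ satisfies $u\le v$.

### 2.2. Related scalarization arguments

Ehrgott et al. (2014) study the weighted sum and $\epsilon$-constraint methods, and Ide (2014) studies Chebyshev scalarizations. Bokrantz and Fredriksson (2017, Lemma 4.3) show that the worst case of an increasing, upper semicontinuous scalarizing function respects set dominance. This is the monotonicity principle behind Theorem 7 below.

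Closest to our Lemma 3 are Lemma 3.1 and Proposition 3.4 of Eichfelder and Quintana (2022). For a compact set $A$, they describe $A-\mathbb R^k_\geqq$ and the closure of its complement by the function $\psi_A(u)=\min_{a\in A}\max_i(u_i-a_i)$. For unit weights, the min-ordering objective equals $-\psi_{z_{\mathcal U}(x)}$ at the reference point. The geometric characterization could be deduced from their results, which use the continuity and translation invariance of $\psi_A$. Our argument needs neither that continuity nor the closedness of $A-\mathbb R^k_\geqq$.

## 3. The two ordering methods for general uncertain problems

**Definition 2** (SST). For a reference point $r\in\mathbb R^k$ and weights $\lambda\in\mathbb R^k_>$ let
$$\alpha^{\min}(x):=\max_{\xi\in\mathcal U}\min_{i\in[k]}\lambda_i\big(z_i(x,\xi)-r_i\big),\qquad
\alpha^{\max}(x):=\max_{\xi\in\mathcal U}\max_{i\in[k]}\lambda_i\big(z_i(x,\xi)-r_i\big).$$
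The *min-ordering problem* (P-min$(r,\lambda)$) minimizes $\alpha^{\min}$ over $\mathcal X$. The *max-ordering problem* (P-max$(r,\lambda)$) minimizes $\alpha^{\max}$ over $\mathcal X$.

Unless stated otherwise, $r$ and $\lambda$ are arbitrary and fixed. They determine the line $g:=\{y(t):t\in\mathbb R\}$, where
$$y(t):=r+t\,(1/\lambda_1,\dots,1/\lambda_k)^T .$$
Every component of $y(t)$ is strictly increasing in $t$.

**Lemma 3.** *For all $x\in\mathcal X$ and $t\in\mathbb R$,*
$$t\;[</\leqq]\;\alpha^{\min}(x)\iff y(t)\in z_{\mathcal U}(x)-\mathbb R^k_{[>/\geqq]},\tag{1}$$
$$\alpha^{\max}(x)\;[</\leqq]\;t\iff \bar z(x)\;[</\leqq]\;y(t).\tag{2}$$

**Proof.** For every $u\in\mathbb R^k$, the number $\lambda_i(u_i-r_i)-t=\lambda_i(u_i-y_i(t))$ has the sign of $u_i-y_i(t)$. Hence both sides of (1) say that for some $\xi$ we have $y_i(t)\,[</\leqq]\,z_i(x,\xi)$ for all $i$. Both sides of (2) say that $z_i(x,\xi)\,[</\leqq]\,y_i(t)$ for all $\xi$ and all $i$. □

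### 3.1. Geometric characterization

Put
$$D^{\min}(x):=z_{\mathcal U}(x)-\mathbb R^k_\geqq,\qquad D^{\max}(x):=\bar z(x)+\mathbb R^k_\geqq .$$

**Theorem 4** (SST, Theorem 10). *Let $(\alpha,D)$ be $(\alpha^{\min},D^{\min})$ or $(\alpha^{\max},D^{\max})$. A solution $x^*$ minimizes $\alpha$ over $\mathcal X$ if and only if, for some $y^*\in\mathbb R^k$, the pair $(x^*,y^*)$ is efficient for*
$$\min\ y\quad\text{s.t.}\quad y\in g\cap\partial D(x),\ \ x\in\mathcal X.\tag{3}$$

**Proof.** Fix $x$, let $p:=y(\alpha(x))$, and apply Lemma 3 with $t=\alpha(x)$.

- In the min-ordering case, $p\leqq z(x,\xi)$ for some $\xi$ and $p<z(x,\xi)$ for none. So $D(x)$ contains every $q<p$ and no $q>p$.
- In the max-ordering case, $\bar z(x)\leqq p$ holds and $\bar z(x)<p$ fails. So $D(x)$ contains every $q>p$ and no $q<p$.

Thus one of the open orthants $p\pm\mathbb R^k_>$ lies inside $D(x)$ and the other outside. Their common apex $p$ is therefore a boundary point of $D(x)$, and none of their points is. They contain $g\setminus\{p\}$, so $g\cap\partial D(x)=\{p\}$.

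The feasible pairs of (3) are hence the pairs $(x,y(\alpha(x)))$. The claim follows because $y(t)\le y(t')$ if and only if $t<t'$. □

### 3.2. Solutions of the max-ordering problem

**Theorem 5** (SST, Theorem 11). *If $x$ is [an/the unique] optimal solution of* (P-max$(r,\lambda)$), *then $x$ is pointMR [weakly/strictly] efficient.*

**Proof.** Suppose that $\bar z(x')\,[</\leqq]\,\bar z(x)$ for some $x'\ne x$. By (2), $\bar z(x)\leqq y(\alpha^{\max}(x))$. So (2), applied to $x'$, gives $\alpha^{\max}(x')\,[</\leqq]\,\alpha^{\max}(x)$, a contradiction. □

For the converse we pass the line through $\bar z(x)$. This is the classical choice of Chebyshev weights (see Bowman, 1976), which SST also use.

**Theorem 6** (SST, Theorem 12). *If $x$ is pointMR weakly efficient and $r<\bar z(x)$, then $x$ is optimal for* (P-max$(r,\lambda)$) *for some $\lambda\in\mathbb R^k_>$.*

**Proof.** Set $\lambda_i:=1/(\bar z_i(x)-r_i)$, so that $y(1)=\bar z(x)$. By (2), $\alpha^{\max}(x)\leqq1$, while $\alpha^{\max}(x')<1$ would mean $\bar z(x')<\bar z(x)$. □

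### 3.3. Solutions of the min-ordering problem

**Theorem 7** (SST, Theorem 13). *If $x$ is [an/the unique] optimal solution of* (P-min$(r,\lambda)$), *then $x$ is setMR [weakly/strictly] efficient.*

**Proof.** Suppose that $z_{\mathcal U}(x')\subseteq z_{\mathcal U}(x)-\mathbb R^k_{[>/\geqq]}$ for some $x'\neq x$. By (1),
$$y(\alpha^{\min}(x'))\in z_{\mathcal U}(x')-\mathbb R^k_\geqq\subseteq z_{\mathcal U}(x)-\mathbb R^k_{[>/\geqq]}.$$
So (1), applied to $x$, gives $\alpha^{\min}(x')\,[</\leqq]\,\alpha^{\min}(x)$, a contradiction. □

SST also show that min-ordering finds some, but not all, of the setMR efficient solutions missed by earlier methods. We verify this on their instance. The midpoint argument is that of Bokrantz and Fredriksson (2017, Example 4.2).

**Example 8.** Take two scenarios and three solutions with
$$z_{\mathcal U}(x^1)=\{(1.5,1.5)\},\quad z_{\mathcal U}(x^2)=\{(0.5,4),(4,0.5)\},\quad z_{\mathcal U}(x^3)=\{(1,3),(3,1)\}.$$
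For $r=0$ and $\lambda=(1,1)^T$, the values of $\alpha^{\min}$ are $1.5$, $0.5$ and $1$. Thus $x^2$ is the unique optimum, and it is setMR strictly efficient by Theorem 7.

Since $\bar z(x^1)<\bar z(x^2)$, neither max-ordering nor the $\epsilon$-constraint method finds $x^2$. The latter minimizes one component of $\bar z$ subject to upper bounds on the others. Next, let $s$ be a convex function on the convex hull of the outcomes such that $u<v$ implies $s(u)<s(v)$. Then
$$s(1.5,1.5)<s(2.25,2.25)\leqq\max\{s(0.5,4),\,s(4,0.5)\}.$$
So $x^1$ beats $x^2$ under the objective $\max_\xi s(z(x,\xi))$, and under every positive combination of such objectives. This covers weighted sums, augmented Chebyshev scalarizations, and weighted $p$-norms with a reference point below the outcomes. The same reasoning applies to $x^3$, with midpoint $(2,2)$.

Finally, $x^3$ is setMR efficient, because neither $(1.5,1.5)$ nor $(0.5,4)$ lies in $D^{\min}(x^3)$. For arbitrary $r$ and $\lambda$, let $t:=\min\{\alpha^{\min}(x^1),\alpha^{\min}(x^2)\}$. By (1), both components of $y(t)$ are at most $1.5$ and one is at most $0.5$. Hence $y(t)<(1,3)$ or $y(t)<(3,1)$, and (1) gives $t<\alpha^{\min}(x^3)$. So min-ordering never finds $x^3$.

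## 4. The min-ordering problem for combinatorial problems with bounded uncertainty

Now let $\mathcal X\subseteq\{0,1\}^n$. A scenario is a cost matrix $c\in\mathbb R^{k\times n}$, and $z_i(x,c):=\sum_{j\in[n]}c_{i,j}x_j$. SST extend the uncertainty model of Bertsimas and Sim (2003) by letting all objectives share one budget.

**Definition 9.** For $\hat c\in\mathbb R^{k\times n}$, $\delta\in\mathbb R^{k\times n}_\geqq$ and an integer $\Gamma\geqq0$, the *discretely bounded uncertainty set* is
$$\mathcal U^d:=\Big\{c:\ c_{i,j}=\hat c_{i,j}+\beta_{i,j}\delta_{i,j},\ \ \beta\in\{0,1\}^{k\times n},\ \ \sum_{i,j}\beta_{i,j}\leqq\Gamma\Big\}.$$
We call an entry $\beta_{i,j}=1$ a *deviation in row $i$*.

### 4.1. The objective value as an order statistic

**Definition 10.** For $x\in\mathcal X$, let $s_{i,h}$ be the sum of the $h$ largest of the numbers $\delta_{i,1}x_1,\dots,\delta_{i,n}x_n$, or of all of them if $h>n$. The matrix $M\in\mathbb R^{k\times(\Gamma+1)}$ has the entries
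$$m_{i,l}:=\lambda_i\Big(\sum_{j\in[n]}\hat c_{i,j}x_j+s_{i,l-1}-r_i\Big).$$

This is the matrix of SST, Definition 25. Since $\delta\geqq0$, its rows are non-decreasing, and $m_{i,h+1}$ is the largest value of $\lambda_i(z_i(x,c)-r_i)$ attainable with at most $h$ deviations in row $i$.

**Theorem 11** (SST, Theorem 27). *For $\mathcal U=\mathcal U^d$ and every $x\in\mathcal X$, the value $\alpha^{\min}(x)$ equals the $(\Gamma+1)$-smallest entry $m^*$ of $M$, where entries are counted with multiplicity.*

**Proof.** Fix $t\in\mathbb R$, and let $n_i$ be the number of entries in row $i$ of $M$ that are smaller than $t$. The row is sorted, so for $0\leqq h\leqq\Gamma$ we have $m_{i,h+1}\geqq t$ exactly when $h\geqq n_i$. In other words, $h$ deviations suffice to achieve $z_i(x,c)\geqq y_i(t)$ exactly when $h\geqq n_i$. Deviations in row $i$ affect only objective $i$, and the rows are linked only by the budget. With (1) we obtain
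$$t\leqq\alpha^{\min}(x)\iff \exists\,c\in\mathcal U^d:\ y(t)\leqq z(x,c)\iff\sum_{i\in[k]}n_i\leqq\Gamma\iff t\leqq m^*.$$
As $t$ is arbitrary, $\alpha^{\min}(x)=m^*$. □

Ties, and rows that need no deviation or cannot reach the threshold, require no separate treatment.

### 4.2. A smaller MILP formulation

SST turn Theorem 11 into a mixed-integer linear program (MILP) by modeling the sorting behind each entry of $M$. This takes $(kn+k+1)(\Gamma+1)$ additional binary variables and on the order of $kn^2(\Gamma+1)$ constraints. Upper bounds on the entries suffice, however, and the dualization of Bertsimas and Sim (2003) provides them. One set of dual variables per objective is enough. Let
$$N:=2\max_{i\in[k]}\lambda_i\Big(|r_i|+\sum_{j}|\hat c_{i,j}|+(\Gamma+1)\sum_j\delta_{i,j}\Big).$$

**Corollary 12.** *For $\mathcal U=\mathcal U^d$, the problem* (P-min$(r,\lambda)$) *is equivalent to*
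$$\begin{aligned}
\min\ \ &v\\
\text{s.t.}\ \ &v\geqq\lambda_i\Big(\sum_j\hat c_{i,j}x_j+(l-1)\theta_i+\sum_j\rho_{i,j}-r_i\Big)-N(1-w_{i,l})&&\forall\, i\in[k],\ l\in[\Gamma+1]\\
&\rho_{i,j}+\theta_i\geqq\delta_{i,j}x_j&&\forall\, i\in[k],\ j\in[n]\\
&\sum_{i,l}w_{i,l}=\Gamma+1\\
&\theta\geqq0,\quad\rho\geqq0,\quad w\in\{0,1\}^{k\times(\Gamma+1)},\quad x\in\mathcal X .
\end{aligned}$$
*More precisely, for each fixed $x\in\mathcal X$ the least feasible $v$ is $\alpha^{\min}(x)$.*

**Proof.** Fix $x$, and denote the term $\lambda_i(\cdots)$ in the first constraint by $e_{i,l}$. In a feasible solution, any $h$ or fewer of the numbers $\delta_{i,j}x_j$ in row $i$ sum to at most $h\theta_i+\sum_j\rho_{i,j}$. Hence $e_{i,l}\geqq m_{i,l}$. So $v$ bounds $\Gamma+1$ entries of $M$ from above, which gives $v\geqq m^*$.

Conversely, let $w$ select $\Gamma+1$ smallest entries of $M$. Let $l_i$ be the largest selected index in row $i$, with $l_i:=1$ if there is none. Let $\theta_i$ be the $l_i$-th largest of the numbers $\delta_{i,j}x_j$, with $\theta_i:=0$ if $l_i>n$. Put $\rho_{i,j}:=\max\{\delta_{i,j}x_j-\theta_i,0\}$. Then $(l_i-1)\theta_i+\sum_j\rho_{i,j}=s_{i,l_i-1}$, so every selected pair $(i,l)$ satisfies
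$$e_{i,l}\leqq e_{i,l_i}=m_{i,l_i}\leqq m^*.$$
The other pairs satisfy $e_{i,l}-N\leqq m^*$, because $|e_{i,l}|$ and $|m^*|$ are at most $N/2$. Thus $v=m^*$ is feasible, and Theorem 11 completes the proof. □

Apart from the description of $\mathcal X$ and the variable domains, this program has $k(n+\Gamma+1)+1$ constraints. It uses $k(\Gamma+1)$ additional binary variables.

## 5. Conclusion

Lemma 3 translates threshold questions about the two ordering objectives into componentwise comparisons with a point on a line. The efficiency theorems follow by transitivity, the geometric characterization from two open orthants, and the formula for discretely bounded uncertainty by counting.

The formulation in Corollary 12 is smaller than that of SST, but we have not compared their linear relaxations or running times. Such a comparison would be a natural next step.

## References

Bertsimas, D., & Sim, M. (2003). Robust discrete optimization and network flows. *Mathematical Programming, 98*(1), 49–71.

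Bokrantz, R., & Fredriksson, A. (2017). Necessary and sufficient conditions for Pareto efficiency in robust multiobjective optimization. *European Journal of Operational Research, 262*(2), 682–692.

Bowman, V. J. (1976). On the relationship of the Tchebycheff norm and the efficient frontier of multiple-criteria objectives. In H. Thiriez & S. Zionts (Eds.), *Multiple criteria decision making* (pp. 76–86). Springer.

Ehrgott, M., Ide, J., & Schöbel, A. (2014). Minmax robustness for multi-objective optimization problems. *European Journal of Operational Research, 239*(1), 17–31.

Eichfelder, G., & Quintana, E. (2022). Set-based robust optimization of uncertain multiobjective problems via epigraphical reformulations. arXiv:2212.14018.

Gerth, C., & Weidner, P. (1990). Nonconvex separation theorems and some applications in vector optimization. *Journal of Optimization Theory and Applications, 67*(2), 297–320.

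Ibaraki, T., & Katoh, N. (1988). *Resource allocation problems: Algorithmic approaches*. MIT Press.

Ide, J. (2014). *Concepts of robustness for uncertain multi-objective optimization*. Ph.D. thesis, Universität Göttingen.

Jacobsen, S. (1971). On marginal allocation in single constraint min-max problems. *Management Science, 17*(11), 780–783.

Kuroiwa, D., & Lee, G. M. (2012). On robust multiobjective optimization. *Vietnam Journal of Mathematics, 40*(2–3), 305–317.

Pascoletti, A., & Serafini, P. (1984). Scalarizing vector optimization problems. *Journal of Optimization Theory and Applications, 42*(4), 499–524.

Porteus, E. L., & Yormark, J. S. (1972). More on min-max allocation. *Management Science, 18*(9), 502–507.

Schmidt, M., Schöbel, A., & Thom, L. (2019). Min-ordering and max-ordering scalarization methods for multi-objective robust optimization. *European Journal of Operational Research, 275*(2), 446–459.
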